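\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{notations}{Notations}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Multiplicative chaos in the lulls of a nearly critical Hawkes process. Application to the multifractal random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stationary linear Hawkes process whose kernel is bounded, completely monotone and has a $t^{-3/2}$ tail. The norm $n$ of the kernel tends to $1$ and the mean rate grows like $\log^2(1-n)$. We prove that the events which follow a lull of fixed length converge, after rescaling, to a Gaussian multiplicative chaos. The intermittency is explicit and does not depend on the length of the lull. The result covers the whole subcritical range of the chaos, and strictly above the critical value the lulls disappear. Consequently, a price which bounces during active periods and makes an independent move after each lull converges to a log-normal multifractal random walk. Some nonlinearity in the price rule is necessary. We show that subcritical Gaussian multiplicative chaos is not infinitely divisible on any interval. This rules out all prices that are linear in the counts of linear Hawkes processes with nonnegative kernels, in any dimension.
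\end{abstract}

\section{Introduction}

Financial prices are described by different models at the two ends of the time axis. At the scale of single events, a standard choice is the Hawkes process \cite{Haw,BDHM}, a counting process $N$ with intensity
\begin{equation}\label{eq:hawkes}
\lambda_t=\mu+n\int_{(-\infty,t)}\phi(t-s)\,dN_s .
\end{equation}
Here $\mu>0$, $\phi$ is a probability density and $n<1$. At coarse scales, a standard choice is the multifractal random walk (MRW) of Bacry, Delour and Muzy \cite{MRW,BM}. It is a Brownian motion whose clock is an independent Gaussian multiplicative chaos, that is, the exponential of a log-correlated Gaussian field. The first model is additive and the second is multiplicative.

Bacry, Dayri and Muzy \cite{BDM} estimated the Hawkes kernel of futures data without a parametric assumption. They found a power law with exponent close to $-1$ over lags of a few minutes, together with a strong bouncing of the Bund price that a linear model does not fully capture. They closed with the hope that such kernels would connect microstructure to the usual coarse scale models of long memory volatility. Hardiman, Bercot and Bouchaud \cite{HBB} later found a norm $n$ close to $1$ and, at longer lags, an exponent close to $-1.45$.

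Such a connection is now well understood for square-root volatility models. Jaisson and Rosenbaum \cite{JR15,JR16} showed that nearly critical Hawkes processes converge to square-root diffusions or to their rough versions. Heavier tails and general kernels are treated in \cite{JuR,PZ,Xu}, and the limits remain affine. Quadratic feedback gives multifractal-looking simulations \cite{BB}, and limits in which the variance is a continuous process \cite{BDB,DJR}. To our knowledge, the log-normal MRW itself has not been derived from a Hawkes model.

In this paper we derive it from the linear process \eqref{eq:hawkes}. We assume that $\phi$ is bounded and completely monotone, with $\int_t^\infty\phi\sim(\pi t)^{-1/2}$. We fix $\delta>0$ and call an event a \emph{restart} if no event occurred during the preceding time $\delta$. Let $\Lambda$ be the mean rate, and suppose that
\begin{equation}\label{eq:gamma}
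n\to1,\qquad \frac{\pi\Lambda}{\log^2(1-n)}\to\gamma^2\in(0,\infty).
\end{equation}
We show that, on the time scale $(1-n)^{-2}$, the restarts converge to a Gaussian multiplicative chaos of parameter $\gamma$ if $\gamma^2<2$, and disappear if $\gamma^2>2$ (Theorem \ref{th:main}). The model contains neither an exponential link nor a cascade. The exponential comes from the probability that a Poisson family of clusters leaves a window empty. If restarts move the price independently and the other events only make it bounce, then for $\gamma^2<2$ the price converges to an MRW (Theorem \ref{th:mrw}). In the opposite direction, no sequence of prices that are linear in the counts of linear Hawkes processes with nonnegative kernels converges to an MRW (Theorem \ref{th:nogo}).

The closest mathematical precedents concern planar random walks. Abe and Biskup \cite{AB} proved that the points avoided by such a walk, at a fraction of its cover time, are distributed according to a multiplicative chaos; see also Jego \cite{Jeg} for thick points. Their link between local times and the Gaussian free field is not available here, and we work with Volterra equations instead. The logarithmic correction in Proposition \ref{pr:hit} is the analogue of the one found by Zhu \cite{Zhu} for critical branching random walk in dimension four. The idea of truncating a second moment by a barrier is classical, and we take it from \cite{Ber}. In our setting causality removes the need for any two-point asymptotics.

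The plan is as follows. Section \ref{sec:model} gives the hypotheses and defines the limit. In Section \ref{sec:lull} we compute the probability of a lull and describe the process before it. Section \ref{sec:limit} contains the limit theorem. Section \ref{sec:price} applies it to prices and proves the impossibility result.

\section{Nearly critical Hawkes processes}\label{sec:model}

\subsection{Notations and definitions}

We index the model by a large time scale $T$. Throughout Sections \ref{sec:model} to \ref{sec:limit}, $N$ is the stationary process \eqref{eq:hawkes}, $\Lambda=\mu/(1-n)$ is its mean rate, and we assume:
\begin{itemize}
\item[\bf H1] $\phi$ is a bounded, completely monotone probability density on $(0,\infty)$ that does not depend on $T$, and $\int_t^\infty\phi\sim(\pi t)^{-1/2}$ as $t\to\infty$.
\item[\bf H2] $n=1-T^{-1/2}$, and $4\pi\Lambda/\log^2T\to\gamma^2\in(0,\infty)$ as $T\to\infty$.
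\end{itemize}
Hypothesis \textbf{H2} is \eqref{eq:gamma}. The constant $\pi$ in \textbf{H1} only fixes the unit of time. Up to this choice, one may take $\phi$ proportional to $(t+t_1)^{-3/2}$, or to $(t+t_1)^{-1}(t+t_2)^{-1/2}$. The second kernel behaves like $1/t$ between the fixed lags $t_1$ and $t_2$.

\begin{notations}
We put $L=\log T$. The letters $c,C$ denote positive constants that do not depend on $T$, which is always taken large enough. Kernels vanish on the negative half-line, $\star$ is convolution, and $\widehat f$ is the Laplace transform of $f$. We write $(\F_t)$ for the natural filtration of $N$, and $dM_t=dN_t-\lambda_tdt$.
\end{notations}

Fix $\delta>0$, and define
\[
V_t=\{N([t-\delta,t))=0\},\qquad R_t=\int_{(0,t]}\one_{V_s}\,dN_s,\qquad v=P(V_0),\qquad \rho=E[\lambda_0\one_{V_0}].
\]
Thus $V_t$ is the event of a lull before $t$, the process $R$ counts the restarts, and $ER_t=\rho t$.

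We use the cluster representation of Hawkes and Oakes \cite{HO}. Immigrants arrive as a Poisson process of rate $\mu$. Each point $s$ has children according to an independent Poisson process of intensity $n\phi(\cdot-s)$.

\subsection{The resolvent}

Let $\Psi=\sum_{j\ge1}(n\phi)^{\star j}$, so that $\int\Psi=n\sqrt T$. The martingale representation of the intensity \cite[Proposition 1]{BDM} reads
\begin{equation}\label{eq:rep}
\lambda_t=\Lambda+\int_{(-\infty,t)}\Psi(t-s)\,dM_s .
\end{equation}
Let $K(x)=(\pi x)^{-1/2}-e^x\operatorname{erfc}\sqrt x$. This is the decreasing probability density with $\widehat K(z)=1/(1+\sqrt z)$.

\begin{lemma}\label{le:psi}
The function $\Psi$ is decreasing. For $0<y<x$ and $r>0$,
\begin{equation}\label{eq:psi}
\Psi(x)\le\frac{C}{\sqrt{1+x}},\qquad
\Psi(x-y)-\Psi(x)\le\frac{Cy}{x\sqrt{x-y}},\qquad
\int_{rT}^\infty\Psi^2\le\frac C{\sqrt r},\qquad \int_0^\infty\Psi^2\le CL .
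\end{equation}
If $x\to\infty$ with $x/T$ bounded, then
\begin{equation}\label{eq:psias}
\Psi(x)\sim T^{-1/2}K(x/T),\qquad \int_0^x\Psi^2\sim\frac{\log x}{\pi}.
\end{equation}
\end{lemma}

\begin{proof}
For $n\le1$, the function $1-n\widehat\phi$ is a complete Bernstein function. Its reciprocal $1+\widehat\Psi$ is therefore a Stieltjes function \cite[Theorem 7.3]{SSV}. Hence $\Psi$ is completely monotone, and $\Psi(0+)=n\phi(0+)$.

By \textbf{H1}, $1-\widehat\phi(z)\sim\sqrt z$ as $z\to0$. When $n=1$, Karamata's Tauberian theorem and the monotone density theorem give $\Psi(x)\sim(\pi x)^{-1/2}$. Since $\Psi$ increases with $n$, the first bound follows. By convexity, $|\Psi'(x)|\le2\Psi(x/2)/x\le Cx^{-3/2}$, which gives the second. The third follows from $\int_{rT}^\infty\Psi^2\le\Psi(rT)\sqrt T$, and the fourth from the first and the third.

Suppose that $x\to\infty$ and $x/T\to\theta\in[0,\infty)$. The Laplace transform of $y\mapsto\sqrt x\,\Psi(xy)$ tends to $1/(\sqrt\theta+\sqrt z)$. These functions are monotone, so they converge pointwise to $\sqrt\theta K(\theta y)$, which is read as $(\pi y)^{-1/2}$ if $\theta=0$. Taking $y=1$ gives the first equivalence. In particular $\pi y\Psi(y)^2$ is close to $1$ when $y$ is large and $y/T$ is small. With the first bound in \eqref{eq:psi}, this gives the second equivalence.
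\end{proof}

By \eqref{eq:rep} and \eqref{eq:psi},
\begin{equation}\label{eq:var}
\operatorname{Var}\lambda_t=\Lambda\int\Psi^2\le CL^3=o(\Lambda^2).
\end{equation}
The activity is thus asymptotically constant. The intermittency will be carried by its rare interruptions.

\subsection{Gaussian multiplicative chaos}\label{sec:gmc}

Let $0<\gamma^2<2$, and let $\omega$ be a centered generalized Gaussian field on $\mathbb R$ with covariance
\begin{equation}\label{eq:cov}
\Gamma(t,s)=\gamma^2\log\frac1{|t-s|}+g(t,s),\qquad g\text{ continuous}.
\end{equation}
We use two classical facts \cite{Kah,RV,Ber}.
\begin{itemize}
\item If $\omega^\epsilon$ is a mollification of $\omega$, then $\int_I\exp(\omega^\epsilon(t)-\frac12E\omega^\epsilon(t)^2)\,dt$ converges in $L^1$ to $\M(I)$ for each bounded interval $I$. Here $\M$ is a random measure without atoms, called the chaos of $\omega$.
\item For $0<q<2/\gamma^2$, uniformly over the subintervals $I$ of a bounded interval,
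\begin{equation}\label{eq:zeta}
c|I|^{\zeta(q)}\le E\,\M(I)^q\le C|I|^{\zeta(q)},\qquad \zeta(q)=q-\tfrac12\gamma^2q(q-1).
\end{equation}
\end{itemize}
A \emph{log-normal MRW} is a process $B_{\M([0,t])}$, where $B$ is a Brownian motion independent of $\M$. Its intermittency coefficient, in the convention of \cite{MRW}, is $\gamma^2/4$. The function $g$ describes the large scale cut-off; in \cite{MRW} it is chosen so that $\Gamma$ vanishes beyond a given lag.

The field that appears in our limit is
\begin{equation}\label{eq:omega}
\omega(t)=\int_{-\infty}^tk(t-u)\,dW_u,\qquad k=\gamma\sqrt\pi\,K,
\end{equation}
where $W$ is a two-sided Brownian motion. It satisfies \eqref{eq:cov}. Indeed $k(x)-\gamma x^{-1/2}\one_{x\le1}$ is bounded and integrable, and for $0<t<1$,
\[
\int_0^{1-t}\frac{dx}{\sqrt{x(x+t)}}=\log\frac1t+2\log(1+\sqrt{1-t}).
\]

\section{The probability of a lull}\label{sec:lull}

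\subsection{The hitting probability of a cluster}

Let $p(x)$ be the probability that a cluster rooted at time $-x$ has a point in $[-\delta,0)$, and put $w=n\phi\star p$. Then $0\le w\le1$. The branching property gives
\[
p(x)=1\quad(0<x\le\delta),\qquad p(x)=1-e^{-w(x)}\quad(x>\delta).
\]
Put $f=p-w$ and $F(x)=\int_0^xf$. Since $p=f+n\phi\star p$, we have
\begin{equation}\label{eq:wf}
w=\Psi\star f .
\end{equation}
The function $f$ is positive on $(0,\delta]$. On $(\delta,\infty)$ it equals $-\chi(w)$, where $\chi(w)=w-1+e^{-w}$ lies between $w^2/3$ and $w^2/2$. Thus $F$ decreases on $[\delta,\infty)$, and $\delta\int_\delta^\infty\phi\le F(\delta)\le\delta$.

\begin{proposition}\label{pr:hit}
For $x>\delta$,
\begin{equation}\label{eq:w}
0<p(x)\le w(x)\le\Psi(x-\delta)F(x),\qquad |w(x)-\Psi(x)F(x)|\le Cx^{-1/2}F(x)^2 .
\end{equation}
Moreover, as $x\wedge T\to\infty$, with $x=\infty$ allowed,
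\begin{equation}\label{eq:F}
F(x)\sim\frac{2\pi}{\log(x\wedge T)} .
\end{equation}
Finally, $v=T^{-\gamma^2/2+o(1)}$.
\end{proposition}

\begin{proof}
We have $\Psi(x-y)\le\Psi(x-\delta)$ where $f(y)>0$, and the reverse inequality where $f(y)<0$. With \eqref{eq:wf}, this gives the first part of \eqref{eq:w}. In particular $F>0$ and $-F'(x)\le CF(x)^2/x$, that is, $(1/F)'\le C/x$. Since $F\le\delta$, it follows that
\begin{equation}\label{eq:slow}
F(y)\le F(x)\bigl(1+C\log(x/y)\bigr),\qquad \delta\le y\le x .
\end{equation}
Taking $y=\delta$ shows that $1/x\le CF(x)$. Hence
\[
w(x)-\Psi(x)F(x)\le\bigl(\Psi(x-\delta)-\Psi(x)\bigr)F(x)\le Cx^{-3/2}F(x)\le Cx^{-1/2}F(x)^2 .
\]
In the other direction, \eqref{eq:wf}, \eqref{eq:psi} and \eqref{eq:slow} give
\[
\Psi(x)F(x)-w(x)\le\int_\delta^x\bigl(\Psi(x-y)-\Psi(x)\bigr)\chi(w(y))\,dy
\le\frac Cx\int_\delta^x\frac{F(y)^2}{\sqrt{x-y}}\,dy\le Cx^{-1/2}F(x)^2 .
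\]
This proves \eqref{eq:w}. As $\chi(w)=w^2/2+O(w^3)$, we obtain
\begin{equation}\label{eq:riccati}
(1/F)'(x)=\tfrac12\Psi(x)^2+O\bigl(F(x)/x\bigr).
\end{equation}

To use \eqref{eq:riccati} we first show that $F(x)\to0$ as $x\to\infty$, uniformly in $T\ge x$. Suppose that $F(x)\ge\epsilon$. By \eqref{eq:wf} and \eqref{eq:psias}, for all large $y\le x$,
\[
\int_0^yw=(\Psi\star F)(y)\ge\epsilon(y-\delta)\Psi(y)\ge c\epsilon\sqrt y .
\]
Also $w(z)\le Cz^{-1/2}$ for all $z>0$. There is therefore $\theta=\theta(\epsilon)\in(0,1)$ such that $\int_{\theta y}^yw\ge c\epsilon\sqrt y/2$. By the Cauchy--Schwarz inequality, $F$ decreases by at least $c^2\epsilon^2/12$ on $[\theta y,y]$, provided $\theta y\ge\delta$. Since $0<F\le\delta$, only a bounded number of such intervals can be disjoint. So $x$ is bounded in terms of $\epsilon$, as claimed.

Integrating \eqref{eq:riccati} now gives $1/F(x)\sim(\log x)/(2\pi)$ for $x\le T$. Beyond $T$ we have $1/F(\infty)-1/F(T)\le\frac12\int_{T-\delta}^\infty\Psi^2\le C$. This proves \eqref{eq:F}.

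The number of clusters that meet $[-\delta,0)$ is Poisson with mean $\mu\int p$. Since $\int f=(1-n)\int p$, we get $-\log v=\Lambda F(\infty)\sim2\pi\Lambda/L\sim\gamma^2L/2$.
\end{proof}

\subsection{Martingale representation before a lull}

Let $P^*=P(\,\cdot\,|V_0)$. Under $P^*$ the clusters still form a Poisson process, restricted to those that avoid $[-\delta,0)$. By the branching property, this amounts to multiplying all immigration and birth rates at time $u$ by $1-p(-u)$. Thus
\[
dM^*_u=dN_u-(1-p(-u))\lambda_u\,du
\]
defines a $P^*$-martingale, where $\lambda$ is still given by \eqref{eq:hawkes}. For $x\ge0$ put
\[
m(x)=E^*\lambda_{-x},\qquad U(x)=\frac{E^*[\lambda_0\,|\,\F_{-x}]}{m(0)} .
\]
We have $m\le\Lambda$ and $\rho=v\,m(0)$.

\begin{proposition}\label{pr:cond}
Fix $\eta\in(0,1)$.
\begin{itemize}
\item[(i)] For all $x\ge0$, $E^*(\lambda_{-x}-m(x))^2\le CL^3$.
\item[(ii)] Uniformly in $T^\eta\le x\le T$, $m(x)\le\Lambda\bigl((\log x/L)^2+o(1)\bigr)$.
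\item[(iii)] $E^*(U(x)-1)^2\le C/L$ for $x\ge T^\eta$, and $E^*U(0)^2\le L^C$.
\item[(iv)] $\rho=T^{-\gamma^2/2+o(1)}$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $p_x(y)=p(x+y)$. Let $G_x$ be the solution of
\begin{equation}\label{eq:G}
G_x=n\phi+n\phi\star\bigl((1-p_x)G_x\bigr),\qquad\text{or equivalently}\qquad G_x=\Psi-\Psi\star(p_xG_x).
\end{equation}
Then $0\le G_x\le\Psi$. Substituting \eqref{eq:hawkes} in the definition of $M^*$ and using \eqref{eq:G}, we find
\[
\int_{(-\infty,-x)}G_x(-x-u)\,dM^*_u=\lambda_{-x}-\mu-\mu\int(1-p_x)G_x .
\]
Put $H_x(y)=1-\int_0^yp_xG_x$. Integrating \eqref{eq:G} gives $H_x(\infty)=(1-n)\bigl(1+\int(1-p_x)G_x\bigr)$. Therefore
\begin{equation}\label{eq:repstar}
m(x)=\Lambda H_x(\infty),\qquad \lambda_{-x}=m(x)+\int_{(-\infty,-x)}G_x(-x-u)\,dM^*_u .
\end{equation}
The variance of the last integral is at most $\Lambda\int\Psi^2$, which proves (i).

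Since $\Psi$ is decreasing, \eqref{eq:G} gives $G_0\le\Psi H_0$, and so $-H_0'\le p\Psi H_0$. Hence
\begin{equation}\label{eq:H}
H_0(y)\le\frac{m(0)}\Lambda\,e^{J(y)},\qquad J(y)=\int_y^\infty p\Psi .
\end{equation}
By Lemma \ref{le:psi} and Proposition \ref{pr:hit}, $J(T^\eta)\le C$ and $J(0)\le C\log L$. Taking $y=0$ in \eqref{eq:H} gives $\Lambda L^{-C}\le m(0)\le\Lambda$, which proves (iv). By \eqref{eq:repstar} and \eqref{eq:H},
\[
E^*(U(x)-1)^2\le\frac{\Lambda}{m(0)^2}\int_x^\infty G_0^2\le\frac{e^{2J(x)}}\Lambda\int\Psi^2\le\frac CL\,e^{2J(x)},
\]
which proves (iii).

For (ii), let $T^\eta\le x\le T$. Then $p_x(z)\le CL^{-1}z^{-1/2}$ and $G_x(z)\le Cz^{-1/2}$. By \eqref{eq:G} and \eqref{eq:psi},
\[
\Psi(y)H_x(y)-G_x(y)=\int_0^y\bigl(\Psi(y-z)-\Psi(y)\bigr)p_x(z)G_x(z)\,dz\le\frac{C}{L\sqrt y}.
\]
It follows that $H_x'(y)\le-p_x(y)\Psi(y)H_x(y)+C/(L^2y)$. Integrating over $[x,T]$, we get
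\[
H_x(\infty)\le H_x(T)\le\exp\Bigl(-\int_x^Tp_x\Psi\Bigr)+\frac CL .
\]
By \eqref{eq:psias}, \eqref{eq:w} and \eqref{eq:F}, we have $p_x(y)\Psi(y)\sim2/(y\log y)$ uniformly in $Lx\le y\le T/L$. The rest of $[x,T]$ contributes $O(L^{-1}\log L)$ to the integral of $2/(y\log y)$. So $\int_x^Tp_x\Psi\ge2\log(L/\log x)-o(1)$, and (ii) follows.
\end{proof}

\subsection{Forecasting a restart}

For $x>\delta$ we consider the normalized forecasts of a lull and of a restart,
\[
Z(x)=\frac{P(V_0\,|\,\F_{-x})}{v},\qquad Y(x)=\frac{E[\lambda_0\one_{V_0}\,|\,\F_{-x}]}{\rho}=Z(x)U(x).
\]
Given $\F_{-x}$, the later points form clusters whose roots are the new immigrants and the children of the earlier points. These roots form a Poisson process. Hence
\begin{equation}\label{eq:Z1}
vZ(x)=\exp\Bigl(-\int_{-x}^0p(-u)\Bigl[\mu+n\int_{(-\infty,-x]}\phi(u-s)\,dN_s\Bigr]du\Bigr).
\end{equation}
Since $v=\exp(-\mu\int p)$ and $w=n\phi\star p$, this can be rewritten as
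\begin{equation}\label{eq:Z2}
\log Z(x)=-\int_{(-\infty,-x]}w(-u)\,dN_u+\int_{-\infty}^{-x}p(-u)\lambda_u\,du .
\end{equation}
Let $P^\circ$ have density $\lambda_0/m(0)$ with respect to $P^*$. It describes the past of a typical restart. The next result bounds how fast the forecast grows as the restart approaches.

\begin{proposition}\label{pr:barrier}
For every $a>\gamma^2/2$,
\[
\lim_{b\to\infty}\limsup_{T\to\infty}P^\circ\bigl(Y(x)>b\,(T/x)^a\text{ for some }x\in(\delta,T]\bigr)=0 .
\]
\end{proposition}

\begin{proof}
Choose $a'<a$, $\eta\in(0,1)$ and $\epsilon>0$ with $\gamma^2/2+3\epsilon<a'(1-\eta)$. Put $\ell(x)=1+\log(T/x)$.

We first study $Z(x)$ under $P^*$ for $T^\eta\le x\le T$. On $(\delta,\infty)$ we have $p-(1-p)w\le w^2/2$. So \eqref{eq:Z2} gives $\log Z\le D_1+D_2+D_3$, where
\begin{gather*}
D_1(x)=-\int_{(-\infty,-x]}w(-u)\,dM^*_u,\qquad D_2(x)=\frac12\int_x^\infty w^2m,\\
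D_3(x)=\frac12\int_x^\infty w(y)^2\,|\lambda_{-y}-m(y)|\,dy .
\end{gather*}
Lemma \ref{le:psi} and Proposition \ref{pr:hit} give $\Lambda\int_x^\infty w^2\le C\ell(x)$. They also give $w(y)^2\le(4\pi+o(1))/(y\log^2y)$ on $[T^\eta,T]$. By Proposition \ref{pr:cond}(ii) and \textbf{H2}, the factors $\log^2y$ cancel, and
\[
D_2(x)\le(\gamma^2/2+o(1))\,\ell(x)+C .
\]
Split $[T^\eta,T]$ into the $O(\log L)$ pieces on which $2^{j-1}\le\ell(x)\le2^j$. The martingale $D_1$ satisfies $E^*D_1(x)^2\le C\ell(x)$. By Doob's inequality on each piece,
\[
P^*\bigl(D_1(x)>\epsilon\ell(x)+r\text{ for some }x\bigr)\le\sum_{j\ge1}\frac{C2^j}{(\epsilon2^{j-1}+r)^2},
\]
which tends to $0$ as $r\to\infty$. The process $D_3$ is monotone, and $E^*D_3(x)\le CL^{-1/2}\ell(x)$ by Proposition \ref{pr:cond}(i). By Markov's inequality on each piece,
\[
P^*\bigl(D_3(x)>\epsilon\ell(x)\text{ for some }x\bigr)\le CL^{-1/2}\log L .
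\]
Let $\mathcal B_b$ be the event that $Z(x)>b(T/x)^{a'}$ for some $x\in[T^\eta,T]$. We have shown that $\lim_b\limsup_TP^*(\mathcal B_b)=0$.

By \eqref{eq:Z1}, $\one_{\mathcal B_b}$ decreases when a cluster is added, whereas $\lambda_0$ increases. An increasing and a decreasing square integrable function of a Poisson process are negatively correlated (the Harris inequality, \cite[Theorem 20.4]{LP}). Hence $P^\circ(\mathcal B_b)\le P^*(\mathcal B_b)$.

It remains to control $U$. On $\F_{-y}$, the density of $P^\circ$ with respect to $P^*$ is $U(y)$. The inequalities of Markov, Cauchy--Schwarz and Doob give
\[
P^\circ\Bigl(\sup_{x\ge y}U(x)>r\Bigr)\le\frac2r\,E^*U(y)^2 .
\]
We apply this with $(y,r)=(T^\eta,b)$ and with $(y,r)=(0,T^{(a-a')(1-\eta)})$. By Proposition \ref{pr:cond}(iii), the two probabilities are $O(1/b)$ and $o(1)$. Outside these two events and $\mathcal B_b$, we have $Y(x)\le b^2(T/x)^a$ on $[T^\eta,T]$. For $\delta<x\le T^\eta$ we use $Z\le1/v\le T^{a'(1-\eta)}$, and get $Y(x)\le T^{a(1-\eta)}\le(T/x)^a$.
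\end{proof}

\section{The scaling limit of the restarts}\label{sec:limit}

\subsection{The limit theorem}

\begin{theorem}\label{th:main}
Assume \textbf{H1} and \textbf{H2}, and fix $\delta>0$. Then $\rho=T^{-\gamma^2/2+o(1)}$, and the following holds as $T\to\infty$.
\begin{itemize}
\item[(i)] If $\gamma^2<2$, then
\[
\Bigl(\frac{R_{Tt}}{\rho T}\Bigr)_{t\ge0}\longrightarrow\bigl(\M([0,t])\bigr)_{t\ge0}
\]
in law for the Skorokhod topology, where $\M$ is the chaos of the field \eqref{eq:omega}. Jointly, in the sense of finite dimensional distributions,
\begin{equation}\label{eq:joint}
\frac{2\pi}{\log T}\int_0^t(\Lambda-\lambda_{Ts})\,ds\longrightarrow\int_0^t\omega(s)\,ds .
\end{equation}
\item[(ii)] If $\gamma^2>2$, then $P(R_{Tt}=0)\to1$ for every $t$.
\end{itemize}
\end{theorem}

The limit depends neither on $\delta$ nor on the shape of $\phi$ at finite lags. By \eqref{eq:joint}, the field $\omega$ is the rescaled deficit of activity. Its causal kernel is a multiple of the limit of $\Psi$, the filter that is recovered in \cite{BDM} from the Bartlett spectrum by minimal phase factorization.

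\subsection{Proof of the theorem}

The estimate of $\rho$ is Proposition \ref{pr:cond}(iv). Part (ii) follows, because $ER_{Tt}=\rho Tt\to0$. Assume from now on that $\gamma^2<2$, so that $\rho T\to\infty$.

Let $\nu(I)$ be the number of restarts in $TI$, divided by $\rho T$. Then $E\nu(I)=|I|$. Fix a dyadic rational $t>0$, and a small dyadic step $\tau\le1$ such that $t/\tau$ is an integer. Put $I_i=(i\tau,(i+1)\tau]$ and
\[
\nu_\tau(t)=\sum_{0\le i<t/\tau}E[\nu(I_i)\,|\,\F_{i\tau T}].
\]
We write $Y_s(x)$ and $Z_s(x)$ for the forecasts $Y(x)$ and $Z(x)$ with the origin of time moved to $s$.

\paragraph{Step 1: replacing the restarts by their forecasts.} We claim that
\begin{equation}\label{eq:step1}
\lim_{\tau\to0}\limsup_{T\to\infty}E\,|\nu((0,t])-\nu_\tau(t)|=0 .
\end{equation}
Choose $a\in(\gamma^2/2,1)$. Let $A_s$ be the event that $Y_s(x)\le b(T/x)^a$ for all $x\in(\delta,T]$. The process $\one_{A_s}$ is predictable. Let $\nu^b$ be defined like $\nu$, keeping only the restarts $s$ at which $A_s$ holds. Then
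\[
E(\nu-\nu^b)(I)=|I|\,P^\circ(A_0^c).
\]
The restarts that are kept have intensity $\xi_s=\lambda_s\one_{V_s}\one_{A_s}$. If $r$ is a stopping time, then on $\{\delta<s-r\le T\}$,
\[
E[\xi_s\,|\,\F_r]\le\rho\,Y_s(s-r)\,\one\Bigl\{Y_s(s-r)\le b\Bigl(\frac T{s-r}\Bigr)^a\Bigr\}\le\rho\,b\Bigl(\frac T{s-r}\Bigr)^a .
\]
We apply this at the successive restart times $r<s$. Those in $[s-\delta,s)$ do not matter, because they force $\xi_s=0$. Separating the diagonal, we obtain
\begin{align*}
E\,\nu^b(I_i)^2&\le\frac{\tau}{\rho T}+\frac2{(\rho T)^2}\int_{TI_i}E\Bigl[\xi_s\int_{(i\tau T,s)}dR_r\Bigr]ds\\
&\le\frac\tau{\rho T}+2b\iint_{0<r<s<\tau}(s-r)^{-a}\,dr\,ds\le\frac\tau{\rho T}+Cb\tau^{2-a}.
\end{align*}
The variables $\nu^b(I_i)-E[\nu^b(I_i)\,|\,\F_{i\tau T}]$ are orthogonal. Hence
\[
E\,|\nu((0,t])-\nu_\tau(t)|\le2t\,P^\circ(A_0^c)+\Bigl(\frac t{\rho T}+Cbt\tau^{1-a}\Bigr)^{1/2}.
\]
Let $T\to\infty$, then $\tau\to0$, then $b\to\infty$. Proposition \ref{pr:barrier} gives \eqref{eq:step1}.

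\paragraph{Step 2: the forecasts become log-normal.} Here $\tau$ is fixed. We have
\[
\nu_\tau(t)=\sum_i\int_{I_i}Y_{Ts}\bigl(T(s-i\tau)\bigr)\,ds .
\]
The quantity $E|Y(x)-Z(x)|=E^*|U(x)-1|$ is at most $2$. By Proposition \ref{pr:cond}(iii), it tends to $0$ uniformly in $x\ge\sqrt T$. So we may replace $Y$ by $Z$ in this sum. (The lags below $\delta$ contribute $O(1/T)$ in mean and can be ignored.)

Put $k_T(x)=\sqrt{\Lambda T}\,w(Tx)$. By \textbf{H2}, $2\pi\sqrt\Lambda/L\to\gamma\sqrt\pi$. So Lemma \ref{le:psi} and Proposition \ref{pr:hit} show that $k_T\to k$ pointwise. For each $\epsilon>0$, they also show that $k_T$ is uniformly bounded on $[\epsilon,\infty)$, and that $\int_r^\infty k_T^2\le Cr^{-1/2}$ for $r\ge1$. Thus $k_T\to k$ in $L^2([\epsilon,\infty))$.

Fix $r<s$. Since $w-p=\chi(w)$, and $w\to0$ uniformly on $[T(s-r),\infty)$, equation \eqref{eq:Z2} gives
\[
\log Z_{Ts}\bigl(T(s-r)\bigr)=-\int_{-\infty}^{r}k_T(s-u)\,\frac{dM_{Tu}}{\sqrt{\Lambda T}}-\frac{1+o(1)}2\int_{-\infty}^rk_T(s-u)^2\,\frac{\lambda_{Tu}}\Lambda\,du .
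\]
Suppose that deterministic functions $h_T$ are uniformly bounded and converge to $h$ in $L^2(\mathbb R)$. By \eqref{eq:var}, $\int h_T(u)^2\lambda_{Tu}\Lambda^{-1}du\to\int h^2$ in $L^1$. The left side is the predictable variation of the martingale $-\int h_T(u)\,dM_{Tu}/\sqrt{\Lambda T}$, whose jumps tend to $0$ uniformly. By the martingale central limit theorem \cite[Chapter VIII]{JS}, this integral converges in law to $\int h\,dW$. Applying this to linear combinations, we obtain, jointly for finitely many pairs $r<s$,
\begin{equation}\label{eq:ln}
Z_{Ts}\bigl(T(s-r)\bigr)\longrightarrow\mathcal E(r,s)=\exp\Bigl(\int_{-\infty}^rk(s-u)\,dW_u-\frac12\int_{s-r}^\infty k^2\Bigr).
\end{equation}

The convergence \eqref{eq:joint} holds jointly with \eqref{eq:ln}. Indeed, by \eqref{eq:rep}, its left side is an integral of the same form, with
\[
h_T(u)=\frac{2\pi\sqrt\Lambda}L\int_0^t\sqrt T\,\Psi\bigl(T(s-u)\bigr)\,ds ,
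\]
and $\sqrt T\,\Psi(T\,\cdot)\to K$ in $L^1$ by \eqref{eq:psias} and Scheff\'e's lemma.

Both sides of \eqref{eq:ln} are nonnegative with mean $1$, so the left side is uniformly integrable. Therefore the $L^1$ distance between its values at $s$ and $s'$ converges to $E|\mathcal E(r,s)-\mathcal E(r,s')|$, and it is always at most $2$. The map $s\mapsto\mathcal E(r,s)$ is continuous in $L^1$ on $(r,\infty)$. By dominated convergence, the integrals over $I_i$ can be approximated by Riemann sums, with an $L^1$ error whose upper limit in $T$ tends to $0$ with the mesh. We conclude that, jointly for finitely many $t$ and with \eqref{eq:joint},
\[
\nu_\tau(t)\longrightarrow\M_\tau(t)=\sum_{0\le i<t/\tau}\int_{I_i}\mathcal E(i\tau,s)\,ds\qquad\text{in law}.
\]

\paragraph{Step 3: identification of the limit.} Let $(\W_r)$ be the filtration of the increments of $W$. Taking conditional expectations in the definition of $\M$ gives $\int_{I_i}\mathcal E(i\tau,s)\,ds=E[\M(I_i)\,|\,\W_{i\tau}]$. Thus $\M((0,t])-\M_\tau(t)$ is a sum of martingale differences. Choose $1<q<\min(2,2/\gamma^2)$, so that $\zeta(q)>1$. By Burkholder's inequality and \eqref{eq:zeta},
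\[
E\,|\M((0,t])-\M_\tau(t)|^q\le C\sum_iE\,\M(I_i)^q\le C\tau^{\zeta(q)-1},
\]
which tends to $0$ with $\tau$. With Steps 1 and 2, this proves convergence of the finite dimensional distributions at dyadic times. The processes are increasing and the limit is continuous, so the functional convergence follows \cite[Theorem VI.3.37]{JS}. \qed

\section{Application to price models}\label{sec:price}

\subsection{A bouncing price}

As in \cite{BDHM,BDM}, write the price as $X=N^+-N^-$, where $N^\pm$ count the upward and downward moves of one tick. Let the times of all moves, $N=N^++N^-$, follow \eqref{eq:hawkes}. We choose the signs as follows.
\begin{itemize}
\item[\bf H3] The restarts receive independent fair signs, independent of $N$. The other events are bounces, and their signs alternate along the sequence of bounces.
\end{itemize}

\begin{theorem}\label{th:mrw}
Assume \textbf{H1}, \textbf{H2} and \textbf{H3}. If $\gamma^2<2$, then
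\[
\Bigl(\frac{X_{Tt}}{\sqrt{\rho T}}\Bigr)_{t\ge0}\longrightarrow\bigl(B_{\M([0,t])}\bigr)_{t\ge0}
\]
in law for the Skorokhod topology. The limit is the log-normal MRW built on the field \eqref{eq:omega}, and its intermittency coefficient is
\[
\frac{\gamma^2}4=\lim\frac{\pi\Lambda}{4\log^2(1-n)} .
\]
If $\gamma^2>2$, then for every $t$, with probability tending to $1$, the price stays within one tick of its initial value on $[0,Tt]$.
\end{theorem}

\begin{proof}
We have $|X_t-S_{R_t}|\le1$, where $S$ is a simple random walk independent of $R$. If $\gamma^2<2$, Donsker's theorem and Theorem \ref{th:main} give the joint convergence of $S_{\lfloor\rho T\,\cdot\rfloor}/\sqrt{\rho T}$ and $R_{T\,\cdot}/(\rho T)$ to two independent continuous processes. Composition is continuous at such pairs. If $\gamma^2>2$, we apply Theorem \ref{th:main}(ii).
\end{proof}

The proof only uses that the price stays at bounded distance from a walk which makes one step at each restart. In particular, $N$ may be read as a flow of limit orders of lifetime $\delta$. A lull is then a period with an empty queue, after which the price is reset. Price moves caused by empty queues are a usual ingredient of order book models \cite{CdL}. This reading also agrees with the sign in \eqref{eq:joint}: the volatility is high where the flow $N$ is weak.

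\subsection{Linear prices}

We now show that a nonlinear rule such as \textbf{H3} cannot be avoided. Consider a linear Hawkes process $(N^1,\dots,N^d)$ with nonnegative kernels and deterministic background rates. It may be the stationary cluster process, or a non-explosive process started from an empty past. We call \emph{linear Hawkes price} any process
\[
X_t=c_0(t)+\sum_{i=1}^dc_i\,N^i((0,t]),
\]
where $c_0$ is a deterministic function and the $c_i$ are real numbers. This class contains the price models of \cite{BDHM,BDM,JR15}, and it is stable under changes of scale in time and space. Each such price is infinitely divisible, since dividing $c_0$ and the background rates by $j$ splits it into $j$ independent, identically distributed terms. The chaos does not have this property.

\begin{proposition}\label{pr:id}
Let $\M$ be the chaos of any field satisfying \eqref{eq:cov} with $0<\gamma^2<2$, and let $t_0>0$. Let $I$ range over the dyadic subintervals of $[0,t_0]$. Then the family $(\M(I))_I$ is not distributed as the sum of two independent, identically distributed families of nonnegative random variables.
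\end{proposition}

The proof shows that such a decomposition would pass to fractional powers of $\M$, and from there to both $\omega$ and its Wick square. Along the way we recover the fact that $\M$ determines $\omega$, which is due to Berestycki, Sheffield and Sun \cite{BSS} for the free field.

\begin{proof}
Suppose that $\M(I)=\M_1(I)+\M_2(I)$ is such a decomposition. We enlarge the probability space so that it also carries $\omega$. Let $\G_i$ be generated by $\M_i$, and define
\[
\Pi\xi=\xi-E[\xi\,|\,\G_1]-E[\xi\,|\,\G_2]+E\xi .
\]
This operator is bounded on $L^1$ and on $L^2$. It annihilates the variables that are measurable for $\G_1$ or for $\G_2$. Let $\mathcal D_j$ be the partition of $[0,t_0]$ into $2^j$ equal intervals. For $0<q\le1/2$ and a bounded function $h$ on $[0,t_0]$, put
\[
\Sigma_j=\sum_{I\in\mathcal D_j}\frac{\M(I)^q}{E\,\M(I)^q}\int_Ih .
\]

\emph{The sequence $\Sigma_j$ is bounded in $L^2$.} For intervals $I,I'$ at positive distance,
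\begin{equation}\label{eq:interp}
E[\M(I)^q\M(I')^q]\le\exp\Bigl(q^2\sup_{I\times I'}\Gamma\Bigr)\,E\,\M(I)^q\;E\,\M(I')^q .
\end{equation}
To see this, consider finite sums $A=\sum_ia_ie^{\xi_i}$ and $A'=\sum_la'_le^{\xi'_l}$, with positive weights and jointly Gaussian centered exponents. Multiply the cross-covariances $\Gamma_{il}=E\xi_i\xi'_l$ by $\theta\in[0,1]$, leaving the other covariances unchanged. Gaussian integration by parts gives
\[
\frac d{d\theta}E(AA')^q=q^2E\Bigl[(AA')^q\sum_{i,l}\Gamma_{il}\,\frac{a_ie^{\xi_i}}A\,\frac{a'_le^{\xi'_l}}{A'}\Bigr]\le q^2\max_{i,l}\Gamma_{il}\;E(AA')^q .
\]
Integrating in $\theta$, and passing to the limit in Riemann sums of the mollified chaos, we get \eqref{eq:interp}. The pairs of intervals at positive distance therefore contribute at most $C\iint_{[0,t_0]^2}|t-s|^{-q^2\gamma^2}ds\,dt<\infty$ to $E\Sigma_j^2$. By \eqref{eq:zeta} and the Cauchy--Schwarz inequality, equal or adjacent intervals contribute at most $C2^{-j(1-q^2\gamma^2)}$.

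\emph{Its weak limit.} For $u$ bounded with compact support, let $e_u=\exp(\omega(u)-\frac12E\omega(u)^2)$. By the Cameron--Martin formula, weighting the probability by $e_u$ multiplies $\M$ by $e^{\Gamma u}$, where $\Gamma u(t)=\int\Gamma(t,s)u(s)\,ds$. This function is continuous, so
\[
E[e_u\Sigma_j]\longrightarrow\int h\,e^{q\Gamma u}.
\]
The variables $e_u$ span a dense subspace of the square integrable functions of $\omega$. Hence $\Sigma_j$ converges weakly in $L^2$ to the integral of $h$ against the chaos of $q\omega$. This integral has the expansion in Wick powers
\begin{equation}\label{eq:wick}
\sum_{l\ge0}\frac{q^l}{l!}\,{:}\omega^l{:}(h),
\end{equation}
which converges in $L^2$ because $q^2\gamma^2<1$.

\emph{Additivity.} For $x,y\ge0$ we have $0\le x^q+y^q-(x+y)^q\le(xy)^{q/2}$. Using independence, $\M_i\le\M$ and \eqref{eq:zeta}, we find
\[
E\,|\Pi\Sigma_j|\le C\max_{I\in\mathcal D_j}\frac{(E\,\M(I)^{q/2})^2}{E\,\M(I)^q}\le C\,2^{-j\gamma^2q^2/4}\longrightarrow0 .
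\]
So $\Pi$ annihilates \eqref{eq:wick} for all $q\in(0,1/2]$. It therefore annihilates each coefficient ${:}\omega^l{:}(h)$. In the same way each coefficient is a measurable function of the family $(\M(I))_I$, because each $\Sigma_j$ is.

\emph{Contradiction.} The case $l=1$ gives $\omega(h)=\omega_1(h)+\omega_2(h)$, where $\omega_i(h)=E[\omega(h)\,|\,\G_i]$. Since $\omega(h)$ is a function of $\M_1+\M_2$, the fields $\omega_1$ and $\omega_2$ are independent and have the same law. Each has covariance $\Gamma/2$. Write $\omega^I$ and $\omega_i^I$ for averages over $I$, and $\Gamma^{II'}$ for the average of $\Gamma$ over $I\times I'$. Since $\Gamma\in L^2([0,t_0]^2)$, the variables
\[
Q_j=\sum_{I\in\mathcal D_j}|I|\,\bigl((\omega^I)^2-E(\omega^I)^2\bigr)
\]
converge in $L^2$ to ${:}\omega^2{:}(\one_{[0,t_0]})$. The case $l=2$ thus gives $\Pi Q_j\to0$ in $L^2$. But $\Pi Q_j=2\sum_I|I|\,\omega_1^I\omega_2^I$, and so
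\[
E(\Pi Q_j)^2=\sum_{I,I'}|I||I'|\,(\Gamma^{II'})^2\longrightarrow\iint_{[0,t_0]^2}\Gamma^2>0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:nogo}
Let $X$ be a continuous martingale with $X_0=0$ and $\langle X\rangle_t=\M([0,t])$, where $\M$ is as in Proposition \ref{pr:id}. For every $t_0>0$, no sequence of linear Hawkes prices converges to $X$ on $[0,t_0]$ in the sense of finite dimensional distributions. The dimension, the kernels and the background rates are allowed to vary along the sequence.
\end{theorem}

This applies to every log-normal MRW. It also applies when the volatility is correlated with the returns.

\begin{proof}
If such a sequence existed, the finite dimensional distributions of $X$ would be infinitely divisible. Their convolution square roots are unique, hence consistent. So at the dyadic points of $[0,t_0]$ we can realize $X$ as $X^1+X^2$, with $X^1,X^2$ independent and identically distributed. Both are square integrable and centered. Their covariance is half that of $X$, so their increments are orthogonal, and an increment over a length $\tau$ has variance $\tau/2$.

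Fix a dyadic interval $I$ and divide it into $2^j$ equal steps. The sum $\sum(\Delta X)^2$ converges to $\M(I)$ in probability. It also converges in $L^1$, because the means agree. The cross term satisfies
\[
E\Bigl(\sum\Delta X^1\Delta X^2\Bigr)^2=2^{-j}|I|^2/4\longrightarrow0 .
\]
Hence $\sum(\Delta X^1)^2+\sum(\Delta X^2)^2\to\M(I)$ in $L^1$. Conditioning on $X^i$ shows that $\sum(\Delta X^i)^2$ converges in $L^1$ to a nonnegative variable $\M_i(I)$. The families $\M_1$ and $\M_2$ are independent and identically distributed, and their sum is $\M$. This contradicts Proposition \ref{pr:id}.
\end{proof}

\section{Conclusion and prospects}

For the log-normal MRW, the question raised in \cite{BDM} has an answer in two parts. Linear combinations of the counts of linear Hawkes processes with nonnegative kernels never converge to it. Yet, under \textbf{H1} and \textbf{H2} with $\gamma^2<2$, its volatility measure is already present in the one dimensional linear process, as the limiting distribution of the restarts. A simple bouncing rule transfers it to the price. The correlation time is then $(1-n)^{-2}$ and the intermittency is given by \eqref{eq:gamma}, so both coarse scale parameters are expressed through microscopic ones.

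Several questions remain open. We have not treated the critical value $\gamma^2=2$. The tail exponent must be exactly $-3/2$, and a $1/t$ regime is allowed only over a fixed range of lags. We have proved no rate of convergence, and the logarithms in the proof suggest that it is slow, so \eqref{eq:gamma} should be tested before it is used for calibration. Finally, our mechanism ties volatility to shortages in a flow. It would be natural to look for the same chaos in the exceptional bursts of the process, which would tie volatility to an excess of market orders.

\end{document}
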